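# Unsafe Policy Improvement via Perfect World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

`DeepSPI` (Delgrange et al., 2025) subtracts a world model's sampled prediction losses from the advantage and improves the policy within an importance-ratio neighborhood. Without the subtraction, this scheme improves monotonically and converges to the optimum. We ask what remains of that guarantee with the subtraction, when the model is perfect, the critic is exact, and the neighborhood is strictly enforced. For every positive loss coefficient, however small, essentially **any learning curve can occur**. With discount $\gamma=0.99$ and rewards in $[0,1]$, the return can move between 95 and 5 on any prescribed finite schedule. We also determine the complexity of the scheme's rest points. If the penalty varies by $\beta$ across actions, an $\varepsilon$-rest point can be found in polynomial time for $\varepsilon\ge\frac{\gamma}{2-\gamma}\beta$, and finding one is **PPAD-complete for every smaller positive constant**.

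## 1 Introduction

*World models* let a reinforcement learning (RL) agent predict the consequences of its actions, and training them shapes its state representation (Gelada et al., 2019). *Safe policy improvement* (SPI) asks that learning never make the agent much worse. Delgrange et al. (2025) bring the two together. They prove that maximizing the advantage over a neighborhood of the current policy yields monotone convergence. Their algorithm, `DeepSPI`, replaces the advantage by a *utility*: the advantage minus small multiples of the model's losses.

This replacement has two features that their analysis does not cover. The sampled transition loss *does not vanish for a perfect model* unless the transition is deterministic. Moreover, the penalty is *invisible to the critic*: it affects the choice of the current action, but not the value of the state. One might expect a tiny penalty to have a tiny effect. We therefore ask: **does improving the utility keep the return approximately monotone, and can its rest points be found?**

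We give three answers. First, no approximate form of monotonicity holds over a run, since the learning curve can be prescribed almost arbitrarily (Thm. 1). Second, the rest points are equilibria of a game between the agent and its future selves, and we locate the exact tolerance at which they become intractable (Thm. 2). Third, the failure of monotonicity requires both the hidden penalty and the neighborhood. Removing either one restores a bound proportional to the loss coefficient (Prop. 2).

### 1.1 Related Work

**Constrained policy updates.** The convergence theorem of Delgrange et al. (2025) is an instance of mirror learning (Kuba et al., 2022). Ao et al. (2026) solve the ratio-constrained update in closed form and prove monotone improvement. Both results use the true advantage. With perturbed action values, policy iteration can oscillate, but it eventually stays in a band proportional to the perturbation (Bertsekas & Tsitsiklis, 1996). Closest to Thm. 1, Lazić et al. (2021) show that KL-constrained updates can fail to converge under sampling noise. Our perturbation is fixed, deterministic and arbitrarily small, yet the oscillation covers almost the whole range of returns. The mechanism is related to majority cycles in voting (McKelvey, 1976), and the form of the statement follows Greenbaum et al. (1996).

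**Time inconsistency and equilibria.** Viewing an agent with present-only costs as a game between successive selves goes back to Strotz (1955) and Phelps & Pollak (1968). Stationary equilibria of turn-based general-sum stochastic games are PPAD-hard at sufficiently small tolerance (Daskalakis et al., 2023; Jin et al., 2023). Here there is one agent and one value function, and the threshold is exact for every discount. We reduce from Pure-Circuit, which Deligkas et al. (2022) introduced and used to obtain a tight threshold for two-action polymatrix games.

**Model losses in RL.** Sampled Wasserstein losses are known to be biased (Bellemare et al., 2017). Shi et al. (2026) study bad attractors caused by feedback between a policy and an imperfect representation. Our results need no representation error. Yu et al. (2020) subtract model uncertainty from the *reward*, which is one of the two repairs in Sect. 6.

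## 2 Background

**Markov decision processes.** We consider finite MDPs $\langle\mathcal S,\mathcal A,P,R,s_I,\gamma\rangle$ and write $H=1/(1-\gamma)$. To *terminate* is to move to a reset state of value zero. A policy $\pi$ has values $V^\pi$ and $Q^\pi$, advantage $A^\pi=Q^\pi-V^\pi$, and return $\rho(\pi)=V^\pi(s_I)$. The optimal value is $V^*$.

**Neighborhoods.** For $1<C<2$, the set $\mathcal N^C(\pi)$ consists of the policies $\pi'$ with
$$(2-C)\,\pi(a\mid s)\le\pi'(a\mid s)\le C\,\pi(a\mid s)\qquad\text{for all }s,a.$$
Theorem 1 of Delgrange et al. (2025) starts from a full-support policy and repeatedly maximizes the expected advantage over $\mathcal N^C$, under full-support state distributions. It states that the values increase monotonically to $V^*$.

**The utility.** Given an encoder $\phi$, a latent metric $\bar d$ and a world model $(\bar R,\bar P)$, `DeepSPI` uses
$$U^\pi(s,a,s')=A^\pi(s,a)-\alpha_R\,|R(s,a)-\bar R(\phi(s),a)|-\alpha_P\,\mathbb E_{\bar s'\sim\bar P(\cdot\mid\phi(s),a)}\,\bar d(\phi(s'),\bar s'),$$
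with $\alpha_R,\alpha_P\in(0,1]$. Its mean over $s'\sim P(\cdot\mid s,a)$ has the form $A^\pi(s,a)-c(s,a)$. We call $c$ the **penalty**, and define the **score** and the **spread** by
$$u^\pi=Q^\pi-c,\qquad \beta=\max_{s,a,b}\,\big(c(s,a)-c(s,b)\big).$$

`DeepSPI` inserts $U^\pi$ into the clipped objective of PPO (Schulman et al., 2017), where clipping stands in for the neighborhood constraint. Inside the neighborhood, clipping is inactive. Enforcing the constraint exactly therefore gives the update we study:
$$\pi_{n+1}\in\operatorname*{arg\,max}_{\pi'\in\mathcal N^C(\pi_n)}\ \mathbb E_{s\sim\mu_n}\,\mathbb E_{a\sim\pi'(\cdot\mid s)}\,u^{\pi_n}(s,a).\tag{1}$$
Each $\mu_n$ has full support, so the maximization is carried out state by state. With two actions, the probability $p$ of an action with strictly higher score becomes
$$p+(C-1)\min\{p,1-p\}.\tag{2}$$

**Perfect models.** Take $\phi$ to be the identity, $\bar d$ the discrete metric, and $\bar R=R$. The *perfect* model has $\bar P=P$. The *fitted* model minimizes the sampled transition loss. Their penalties are, respectively,
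$$c(s,a)=\alpha_P\Big(1-\sum_{s'}P(s'\mid s,a)^2\Big)\qquad\text{and}\qquad c(s,a)=\alpha_P\Big(1-\max_{s'}P(s'\mid s,a)\Big).\tag{3}$$
Both equal $0$ for a deterministic transition and $\alpha_P/2$ for a fair coin. Our negative results hold for both.

## 3 Spider-sense: when a perfect model raises the alarm

Consider a state with two actions, and let $\beta=\alpha_P/2$. *Playing* pays nothing and tosses a fair coin between two final states, which pay $+1$ and $-1$. *Waiting* pays $-\beta/2$ and stays in place. Playing is optimal, but it carries the penalty $\beta$.

If the agent waits with probability $p$, then
$$V^\pi=-\frac\beta2\cdot\frac{p}{1-\gamma p},\qquad u^\pi(\text{wait})-u^\pi(\text{play})=\frac\beta2\cdot\frac{1-2\gamma p}{1-\gamma p}.$$
An agent that expects to play soon prefers to wait now, as in the procrastination model of Akerlof (1991). From a nearly optimal policy, update (1) therefore lowers the return. For $\gamma>1/2$, it then oscillates around $p=1/(2\gamma)$ forever, unless it lands exactly on that point.

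**Definition 1.** A policy $\pi$ is an **$\varepsilon$-rest point** if $\pi(a\mid s)>0$ implies $u^\pi(s,a)\ge\max_b u^\pi(s,b)-\varepsilon$. A *rest point* is a $0$-rest point.

**Proposition 1** (Rest points). *Rest points exist, and each satisfies $V^\pi\ge V^*-\beta H$. If the iterates of (1) converge from a full-support policy, their limit is a rest point.*

The proof is in Appendix A.

**Roadmap.** By Prop. 1, a run that converges ends close to the optimum. Sect. 4 shows that this says nothing about the iterates along the way. Sect. 5 asks whether any other procedure could find a rest point efficiently. Sect. 6 identifies the cause of the instability.

## 4 Maximum carnage: any learning curve is possible

**Theorem 1** (Arbitrary learning curves). *Let $\gamma\in[0.95,1)$, $C\in(1,3/2]$ and $\alpha_P\in(0,1]$, and use either penalty in (3). For every step function $f\colon[0,1]\to[5,H-5]$ and every $\eta>0$, the following holds for all large $N$. There is a finite episodic MDP, with two actions and rewards in $[0,1]$, on which the iterates of (1) from the uniform policy satisfy*
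$$\frac1N\sum_{n<N}\big|\rho(\pi_n)-f(n/N)\big|\le\eta,$$
*however ties are broken.*

All returns lie in $[0,H]$, and **the range $[5,H-5]$ depends on neither $\alpha_P$ nor $C$**. The theorem covers the values $\gamma=0.99$, $C=1.1$ and $\alpha_P=5\times10^{-4}$ used by Delgrange et al. (2025). It also covers the smaller neighborhoods $C<1/\gamma$ required by their SPI theorem. It does not contradict that theorem, which compares real improvement with improvement in the model. A perfect model predicts every one of these losses correctly, and the update incurs them anyway.

The proof, in Appendix B, uses the fact that rule (2) sees only which action is better. When values fluctuate, a state effectively takes a vote over time. Suppose three successor states cycle through the values $0$, $w/2$ and $w$, out of phase. Each beats its predecessor two thirds of the time, although all three have the same mean. The agent will pay almost $w/2$ to exchange one for the next, and it will pay again at the following step.

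An oscillation of amplitude $w$ can thus switch on a loss of order $Hw$. Switching this loss on and off produces a slower oscillation of larger amplitude, and the argument repeats. The penalty is needed only to create the first oscillation.

## 5 A tangled web: the complexity of rest points

One might keep the utility and look for a better way to reach its rest points, such as damping, averaging, or planning in the model. Ignoring the penalty altogether gives tolerance $\beta$, because an optimal policy is a $\beta$-rest point. The next theorem determines how much better an efficient method can do. All inputs are rational.

**Theorem 2** (Exact threshold). *Fix rationals $\gamma\in(0,1)$ and $\kappa>0$. Consider finding a $\kappa\beta$-rest point of a given finite MDP with a given penalty of spread $\beta$.*

1. *If $\kappa\ge\gamma/(2-\gamma)$, Algorithm 1 solves the problem in polynomial time, for any number of actions. Its output satisfies $V^\pi\ge V^*-2\beta/(2-\gamma)$.*
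2. *If $\kappa<\gamma/(2-\gamma)$, the problem is PPAD-complete. Hardness holds for episodic two-action MDPs, with either penalty in (3) and any fixed rational $\alpha_P\in(0,1]$. For some constant $\eta>0$, it persists when every state may put probability $\eta$ on actions that violate the tolerance.*

At $\gamma=0.99$, the threshold is about $0.98\beta$. Unless PPAD is solvable in polynomial time, **no efficient method can guarantee more than a 2% gain over ignoring the penalty**. The last clause extends this to policies with full support.

> **Algorithm 1.** Set $\varepsilon=\gamma\beta/(2-\gamma)$ and initialize tolls $\tau(s,a)=0$.
>
> 1. Compute the optimal value $V$ for the reward $R-\tau$. Set $Q=R+\gamma PV$ and $u=Q-c$.
> 2. Say that $b$ *beats* $a$ at $s$ if $u(s,b)>u(s,a)+\varepsilon$. If this happens while $\tau(s,a)<c(s,a)-c(s,b)-\varepsilon$, raise $\tau(s,a)$ to the latter value and return to step 1.
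> 3. At each state, mix at most two unbeaten actions so that their mean $Q$-value is $V(s)$.

The same quantity governs both halves of the theorem. A tolerance of $\varepsilon$ can force the agent to give up at most $\beta-\varepsilon$ per step, which shifts an action value by at most $\gamma H(\beta-\varepsilon)$. Reversing a forced choice takes a shift of more than $2\varepsilon$. If $\gamma H(\beta-\varepsilon)\le2\varepsilon$, the algorithm never has to undo a toll (Appendix C). Otherwise, forced choices can reverse one another and implement a circuit with feedback (Appendix D).

## 6 Homecoming: two ways back to safety

The following bounds come from standard arguments, recalled in Appendix A.

**Proposition 2** (Repairs). *Let rewards lie in $[0,1]$, and let $c$ be either penalty in (3).*

1. *Keep the neighborhood, but replace $u^{\pi_n}$ in (1) by the action value of $\pi_n$ for the reward $R-c$. From any full-support policy, $V^{\pi_n}\ge V^{\pi_k}-\alpha_PH$ for all $n\ge k$, and $\liminf_nV^{\pi_n}\ge V^*-\alpha_PH$.*
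2. *Keep the utility, but maximize over all policies in (1). Then $\|V^*-V^{\pi_n}\|_\infty\le\gamma^nH+\alpha_PH^2$.*

In both cases the effect of the penalty vanishes as $\alpha_P\to0$, uniformly over MDPs. In Thm. 1 it does not. The neighborhood, although introduced for safety, is what lets the hidden penalty accumulate. The first repair only requires subtracting the losses from the rewards before computing advantages.

## 7 Conclusion and Future Work

Subtracting model losses from the advantage turns neighborhood-constrained policy improvement into a search for an equilibrium. Even with a perfect model, this search can follow essentially any learning curve. Its rest points become PPAD-complete below the tolerance $\gamma\beta/(2-\gamma)$.

These are worst-case results for a fixed encoder and exact expectations. The MDPs of Thm. 1 are large and finely tuned, and we make no claim about minibatch training on Atari. It remains open how small such MDPs can be, and whether a single finite MDP can produce collapses of this size infinitely often.

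# Appendix

## A Rest Points and Repairs: Proofs

Let $T^\pi$ and $T$ denote the Bellman evaluation and optimality operators.

**Lemma 1.** *For $\varepsilon>0$, an $\varepsilon$-rest point exists, and finding one is in PPAD.*

*Proof.* For $V$ in the box $\|V\|_\infty\le H\|R\|_\infty$, put $u=R+\gamma PV-c$ and
$$\pi_V(a\mid s)\propto\Big(\varepsilon/2+u(s,a)-\max_bu(s,b)\Big)_+ .$$
The normalizer is at least $\varepsilon/2$. Hence $V\mapsto T^{\pi_V}V$ is a polynomial-time computable self-map of the box, with a Lipschitz constant of polynomial bit length. Such maps have fixed points, and finding a point that is moved by at most a given tolerance is in PPAD (Papadimitriou, 1994; Etessami & Yannakakis, 2010).

If $\|T^{\pi_V}V-V\|_\infty\le\varepsilon/(4H)$, then $\|V^{\pi_V}-V\|_\infty\le\varepsilon/4$. So $\|u^{\pi_V}-u\|_\infty\le\varepsilon/4$, and $\pi_V$ is an $\varepsilon$-rest point. ∎

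*Proof of Proposition 1.* Since $u^\pi$ is continuous in $\pi$, any accumulation point of $\varepsilon$-rest points as $\varepsilon\to0$ is a rest point.

At a rest point, every action in use has a $Q^\pi$-value within $\beta$ of the maximum. So $V^\pi\ge TV^\pi-\beta$, which gives $V^\pi\ge V^*-\beta H$.

Now suppose $\pi_n\to\pi$. Fix $s$, and let $B$ be the set of maximizers of $u^\pi(s,\cdot)$. For large $n$, every action in $B$ outscores every action outside it. Update (1) must then put all of $B$ at ratio $C$, or all other actions at ratio $2-C$, since otherwise moving mass into $B$ would improve the objective. Thus $\pi_n(B\mid s)>0$ follows (2) and tends to $1$. ∎

*Proof of Proposition 2.* For part 1, apply Theorem 1 of Delgrange et al. (2025) to the reward $R-c$. The values $\tilde V^{\pi_n}$ for this reward increase to their optimum. Both claims follow because $V^\pi-\alpha_PH\le\tilde V^\pi\le V^\pi$ for every $\pi$.

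For part 2, write $V_n=V^{\pi_n}$. We have $T^{\pi_{n+1}}V_n\ge TV_n-\alpha_P\ge V_n-\alpha_P$, so $V_{n+1}\ge V_n-\alpha_PH$. Applying $T^{\pi_{n+1}}$ gives $V_{n+1}\ge TV_n-\alpha_PH$. Hence $\|V^*-V_{n+1}\|_\infty\le\gamma\|V^*-V_n\|_\infty+\alpha_PH$, and the claim follows by induction. ∎

## B Arbitrary Learning Curves: Proof

Fix $\gamma$, $C$ and $\alpha_P$ as in Thm. 1. The actions are $0$ and $1$, all runs start from the uniform policy, and *time* $t\in[0,1]$ means iteration $\lfloor Nt\rfloor$.

### B.1 Steering one state

Let $p$ be the probability of action $1$ at a state. Define
$$z(p)=\begin{cases}\ln(2p)&p\le1/2,\\-\ln(2(1-p))&p\ge1/2,\end{cases}\qquad v_{\rm in}=\ln C,\qquad v_{\rm out}=-\ln(2-C).$$
For $1<C\le3/2$ we have $C(2-C)<1<C^2(2-C)$, that is,
$$v_{\rm in}<v_{\rm out}<2v_{\rm in}.\tag{4}$$

By (2), a step in favor of action $1$ raises $z$ by $v_{\rm out}$ if $z\ge0$, and by $v_{\rm in}$ if $z\le-v_{\rm in}$. In between, it raises $z$ by $-\ln(4p(1-Cp))\in[v_{\rm in},v_{\rm out}]$. Steps in favor of action $0$ are symmetric. A tied step moves $z$ by at most $v_{\rm out}$.

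**Lemma 2** (Steering). *For every step function $h\colon[0,1]\to\{0,1\}$, there is a finite union of intervals $J\subseteq[0,1]$ with the following property. Consider a state in a sequence of runs indexed by $N$. Let $\sigma_N(t)$ indicate that action $1$ has strictly higher score at time $t$. Suppose that ties occur at $o(N)$ of the first $N$ iterations, and that*
$$\int_I\sigma_N\to\tfrac23\,|I\cap J|\qquad\text{for every interval }I\subseteq[0,1].\tag{5}$$
*Then $p_{\lfloor Nt\rfloor}\to h(t)$ for almost every $t$.*

*Proof.* First let $J$ be any finite union of intervals. The linear interpolations of $n/N\mapsto z(p_n)/N$ start at $0$ and are $v_{\rm out}$-Lipschitz. Let $Z$ be a uniform subsequential limit.

By (4) and (5), $Z$ increases at rate at least $(2v_{\rm in}-v_{\rm out})/3>0$ on each interval of $J$. It decreases at rate at least $v_{\rm in}$ on each complementary interval. So it has at most one zero on each of these intervals.

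Away from its zeros, the step sizes are known exactly, and $Z$ has the following slopes:

| | $Z<0$ | $Z>0$ |
|---|---|---|
| on $J$ | $(2v_{\rm in}-v_{\rm out})/3$ | $(2v_{\rm out}-v_{\rm in})/3$ |
| off $J$ | $-v_{\rm out}$ | $-v_{\rm in}$ |

Therefore $J$ determines $Z$, and the whole sequence converges.

Now choose $J$. On each maximal interval where $h=1$, include an initial segment, of such length that the rise and the subsequent fall of $Z$ cancel. On each maximal interval where $h=0$, include a final segment, of such length that the fall and the subsequent rise cancel. Then $Z>0$ inside intervals of the first kind, so $p\to1$ there. Likewise, $p\to0$ inside intervals of the second kind. ∎

### B.2 Gadgets

A *chance state* has two identical actions, so its policy and its penalty are irrelevant. A *gadget* is a finite acyclic episodic MDP with rewards in $[0,1]$ whose initial state, the *root*, is a chance state with reward $0$. We discard unreachable states. The update at a state depends only on the part of the MDP reachable from it, so a gadget evolves in the same way when it is placed inside a larger MDP.

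Write $V_t$ for the value function at time $t$. A sequence of gadgets $(G_N)$ **plays** a step function $f$ if
$$\int_0^1|V_t(\text{root})-f(t)|\,dt\to0\qquad\text{as }N\to\infty,$$
uniformly over tie-breaking. An interval is **playable** if every step function with values in it can be played.

Finite convex combinations of played functions can be played, by merging the roots and mixing their transition laws. Every step function into $[y,y+w]$ is a finite convex combination of step functions into $\{y,y+w\}$. To prove an interval playable, it therefore suffices to play the step functions that take only its two endpoint values.

**Lemma 3** (Seed). *Some interval of length $\gamma\alpha_P/2$ is playable.*

*Proof.* Fix a step function $h\colon[0,1]\to\{0,1\}$, and take $J$ from Lemma 2.

We first build a clock with states $e_0,\dots,e_N$. The state $e_0$ terminates with reward $0$. At $e_j$ for $j\ge1$, one action terminates with reward $\gamma^j$, and the other moves to $e_{j-1}$ with reward $0$. Neither action is penalized. By induction on $j$, terminating is always strictly better, the other action has probability $x_n=(2-C)^n/2$ at iteration $n$, and
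$$V^{\pi_n}(e_j)=\gamma^j(1-x_n^j).$$

The polynomials $1-x^j$, for $1\le j\le N$, span all polynomials of degree at most $N$ that vanish at $1$. The points $x_0,\dots,x_{N-1}$ are distinct and differ from $1$. By interpolation, there are coefficients $\lambda_j$ such that, for $n<N$,
$$S_n=\sum_j\lambda_jV^{\pi_n}(e_j)$$
is positive when $n/N\in J$ and $3\nmid n$, and negative otherwise. Rescale them so that $\sum_j|\lambda_j|\le1/N$.

Add chance states $Y_0$, $Y_1$ and $X$, with rewards $0$, $1$ and $1/2$. Both $Y_0$ and $Y_1$ move to $e_j$ with probability $(\lambda_j)_+$, while $X$ moves to $e_j$ with probability $(-\lambda_j)_+$. With the remaining probability they terminate.

The root moves to a new state $d$, where:

- action $0$ pays $0$ and moves to $X$;
- action $1$ pays $\alpha_P/2$ and tosses a fair coin between $Y_0$ and $Y_1$.

The reward of action $1$ cancels its penalty, so its score exceeds that of action $0$ by exactly $\gamma^2S_n$. Lemma 2 therefore applies at $d$. Since $V(d)=\gamma/2+p\,\alpha_P/2+O(1/N)$, these gadgets play $\gamma^2/2+(\gamma\alpha_P/2)\,h$. ∎

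The two outcomes of the coin have different rewards, so no encoder with zero reward loss could remove this penalty by merging them.

**Lemma 4** (Amplification). *Suppose $[y,y+w]$ is playable. Let $m\ge1$ and $0<g\le1$ satisfy $g<\gamma^mw/2$. Then some interval of length $gH(\gamma-\gamma^{m+1})$ is playable.*

*Proof.* Fix $h$, and take $J$ from Lemma 2. For $k\ge1$ and $j\in\mathbb Z_3$, define
$$f_j^k(t)=\begin{cases}y+\frac w2\big((j+\lfloor kt\rfloor)\bmod3\big)&t\in J,\\y+\frac w2&t\notin J.\end{cases}$$
The mean of these three functions is always $y+w/2$. The difference $f^k_{j+1}-f^k_j$ takes values in $\{w/2,0,-w\}$. The indicator that it equals $w/2$ satisfies (5) as $k\to\infty$.

Each $f_j^k$ can be played. Letting $k=k_N$ tend to infinity slowly enough, we obtain three sequences of gadgets, with roots $(0,j)$, such that
$$V_t(0,j)=f_j(t)+o(1),\qquad f_j:=f_j^{k_N}.$$
Here and below, $o(1)$ is in $L^1[0,1]$, uniformly over tie-breaking.

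Add states $(i,j)$ for $1\le i\le m$ and $j\in\mathbb Z_3$, where:

- action $0$ pays $g$ and moves to $(i-1,j)$;
- action $1$ pays $0$ and moves to $(i-1,j+1)$.

These actions are deterministic and carry no penalty. We claim that
$$V_t(i,j)=\gamma^if_{j+ih(t)}(t)+(1-h(t))\,gH(1-\gamma^i)+o(1).\tag{6}$$

This holds for $i=0$. Assume it for $i-1$. At $(i,j)$, the score of action $1$ minus that of action $0$ is
$$\gamma^i\big(f_{j'+1}(t)-f_{j'}(t)\big)-g+o(1),\qquad j'=j+(i-1)h(t).$$
The main term is either $\gamma^iw/2-g>0$ or at most $-g$. So, outside $o(N)$ iterations, there is no tie, and action $1$ wins exactly when $f_{j'+1}-f_{j'}=w/2$.

The index $j'$ is constant on each of the finitely many pieces of $h$, so (5) holds. By Lemma 2, the probability of action $1$ at $(i,j)$ tends to $h(t)$ almost everywhere, for every sequence of tie-breaking rules. Values are bounded by $H$, and hence
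$$V_t(i,j)=(1-h(t))\,g+\gamma V_t(i-1,j+h(t))+o(1).$$
This gives (6) for $i$.

Finally, let the root move uniformly to the three states $(m,j)$. By (6), the gadgets play
$$\gamma^{m+1}(y+w/2)+(1-h)\,gH(\gamma-\gamma^{m+1}).$$
The first term does not depend on $h$, and $h$ was arbitrary. ∎

*Proof of Theorem 1.* Subintervals of playable intervals are playable, and $H\ge20$. Since $\gamma\ge0.95$, some $m$ has $\gamma^m\in(0.475,0.5]$. For a playable length $w\le6$, Lemma 4 with $g=\gamma^mw/3$ gives the length
$$\tfrac13(H-1)\,\gamma^m(1-\gamma^m)\,w\ge1.5\,w.$$
Starting from Lemma 3, finitely many applications show that length $6$ is playable.

For $w\ge6$, take $g=1$ and the largest $m$ with $\gamma^mw>2$. Then $\gamma^{m+1}\le2/w$, so Lemma 4 gives length at least $H-1-2H/w$. This takes length $6$ to at least $H/2$, and length $H/2$ to at least $H-5$.

A playable interval lies in $[0,H]$. One of length $H-5$ therefore contains $[5,H-5]$, so $f$ can be played. Since $f$ is a step function, the integral in the definition of playing differs from the average in the theorem by $o(1)$. ∎

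## C Above the Threshold: Proof of Theorem 2, Part 1

It suffices to treat $\varepsilon=\gamma\beta/(2-\gamma)$, for which
$$H(\beta-\varepsilon)=\frac{2\beta}{2-\gamma},\qquad\gamma H(\beta-\varepsilon)=2\varepsilon.$$

Tolls never decrease, and each triple $(s,a,b)$ raises a toll at most once. The algorithm thus solves at most $|\mathcal S||\mathcal A|^2+1$ MDPs, each by linear programming on data of polynomial size.

All tolls lie in $[0,\beta-\varepsilon]$. Hence $V$ never increases and stays at least $V^*-H(\beta-\varepsilon)$. Consequently, **each entry of $u$ never increases, and it falls by at most $2\varepsilon$ over the whole run**.

Consider the final round. Fix a state and omit it from the notation. Let $a^*$ maximize $u$, and let $B=\{a:u(a)\ge u(a^*)-\varepsilon\}$ be the set of unbeaten actions. We have $V=\max_a(Q(a)-\tau(a))$, and we claim that
$$\min_{a\in B}Q(a)\le V\le\max_{a\in B}Q(a).\tag{7}$$

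*Upper bound.* For $a\in B$, we have $Q(a)-\tau(a)\le Q(a)$. For $a\notin B$, the action $a^*$ beats $a$, so the stopping condition gives $\tau(a)\ge c(a)-c(a^*)-\varepsilon$. Then
$$Q(a)-\tau(a)\le u(a)+\varepsilon+c(a^*)<Q(a^*).$$

*Lower bound.* If $\tau(a^*)=0$, then $V\ge Q(a^*)$. Otherwise, $\tau(a^*)=c(a^*)-c(b)-\varepsilon$ for an action $b$ that beat $a^*$ in an earlier round. Since that round, $u(b)$ has fallen by at most $2\varepsilon$ and $u(a^*)$ has not risen. Hence $b\in B$. Moreover,
$$V\ge Q(a^*)-\tau(a^*)=u(a^*)+c(b)+\varepsilon\ge Q(b).$$

By (7), step 3 defines a policy $\pi$ supported on $B$ with $T^\pi V=V$. Thus $V^\pi=V$ and $u^\pi=u$. So $\pi$ is an $\varepsilon$-rest point, and $V^\pi\ge V^*-2\beta/(2-\gamma)$. ∎

## D Below the Threshold: Proof of Theorem 2, Part 2

Membership in PPAD follows from Lemma 1, or from solving the MDP if $\beta=0$.

For hardness, we use **Pure-Circuit**, which is PPAD-complete (Deligkas et al., 2022). An instance consists of nodes and gates, with each node the output of exactly one gate. Cycles are allowed. One must label the nodes with $0$, $1$ or $\bot$ so that:

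- **NOR** (two inputs, one output): if both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- **PURIFY** (one input, two outputs): at least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Fix a rational $\varepsilon$ with $\kappa<\varepsilon<\gamma/(2-\gamma)$. We first build a deterministic MDP in which every state has a *noisy* action of penalty $1$ and a *quiet* action of penalty $0$. Sect. D.3 then obtains these penalties from (3). Until then, $V$ denotes the value of an arbitrary $\varepsilon$-rest point.

### D.1 Cells and wires

A *cell* has input states $q^+,q^-$, a threshold $\theta$, and an amplitude $D\ge1$. It consists of two states:

| | noisy action | quiet action |
|---|---|---|
| $s^+$ | reward $-\theta/2$, move to $q^+$ | reward $\theta/2-D$, move to $q^-$ |
| $s^-$ | reward $\theta/2$, move to $q^-$ | reward $-\theta/2-D$, move to $q^+$ |

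Put $y^\pm=\gamma V(q^\pm)\mp\theta/2$. The *drive* of the cell is
$$x=y^+-y^-=\gamma\big(V(q^+)-V(q^-)\big)-\theta,$$
and its *output* is $V(s^+)-V(s^-)$.

**Lemma 5.**

1. *If $|x|>D-1+\varepsilon$, the output is $D\operatorname{sign}(x)$.*
2. *The output always lies in $[-D,D]$.*
3. *If $D>1+\varepsilon$, then $\max\{V(s^+),V(s^-)\}=\max\{y^+,y^-\}$.*

*Proof.* At $s^\pm$, the noisy action has value $y^\pm$ and the quiet action has value $y^\mp-D$. The noisy score minus the quiet score is $\pm x+D-1$. By symmetry, assume $x\ge0$.

If $x>D-1+\varepsilon$, only the noisy action is allowed at $s^+$, and only the quiet one at $s^-$. The output is then $y^+-(y^+-D)=D$, which proves part 1.

Otherwise $x<D$, since $\varepsilon<1$. Then $V(s^+)\in[y^--D,y^+]$ and $V(s^-)\in[y^+-D,y^-]$, which proves part 2.

If $D>1+\varepsilon$, the noisy action is forced at $s^+$. Hence $V(s^+)=y^+\ge V(s^-)$, which proves part 3. ∎

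Let $\Delta^*=H(1-\varepsilon)$. The inequality $\varepsilon<\gamma/(2-\gamma)$ is equivalent to $\gamma\Delta^*>2\varepsilon$. It also gives $\Delta^*=\gamma\Delta^*+1-\varepsilon>1+\varepsilon$. Choose a rational $\Delta<\Delta^*$ with $\gamma\Delta>2\varepsilon$ and $\Delta>1+\varepsilon$, and set
$$D_i=\Delta-\gamma^i(\Delta-1).$$
These amplitudes increase from $D_0=1$ towards $\Delta$, and
$$\gamma D_i=D_{i+1}-(1-\gamma)\Delta>D_{i+1}-1+\varepsilon.\tag{8}$$

A *wire* consists of cells $0,\dots,m$, with amplitudes $D_0,\dots,D_m$. For $i\ge1$, cell $i$ has threshold $0$ and takes the states $s^+,s^-$ of cell $i-1$ as its inputs $q^+,q^-$. The inputs of cell $0$ and its threshold, which satisfies $|\theta|\le\Delta$, are specified below.

By Lemma 5(1) and (8), **if the drive $x$ of cell $0$ satisfies $|x|>\varepsilon$, the last cell outputs $D_m\operatorname{sign}(x)$**.

All rewards have magnitude at most $2\Delta$, so $|V|\le2\Delta H$. Fix $i_0\ge1$ with $D_{i_0}>1+\varepsilon$. By Lemma 5(3), each cell after $i_0$ multiplies the larger of the two state values by $\gamma$. Whatever the drive, the larger value in the last cell therefore has magnitude at most $\lambda=2\Delta H\gamma^{m-i_0}$.

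Choose the constant $m\ge i_0$ so large that, with $D=D_m$,
$$\gamma D/2-2\lambda>\varepsilon.\tag{9}$$

### D.2 Gates

Create one wire for each node $v$, and call its last two states $v^+,v^-$. Label $v$ with $1$ if the last cell outputs $D$, with $0$ if it outputs $-D$, and with $\bot$ otherwise.

By Lemma 5(2) and the bound on the larger value, $V(v^\pm)\in[-D-\lambda,\lambda]$ for every label. For label $1$, the pair $(V(v^+),V(v^-))$ is within $\lambda$ of $(0,-D)$ in each coordinate. For label $0$, it is within $\lambda$ of $(-D,0)$.

**NOR with inputs $v,w$.** Give cell $0$ of the output wire the inputs $(q^+,q^-)=(v^-,w^+)$ and the threshold $\gamma D/2$. If both labels are $0$, its drive is at least $\gamma D/2-2\lambda$. If either label is $1$, then $V(v^-)-V(w^+)\le2\lambda$, so its drive is at most $-\gamma D/2+2\lambda$. By (9), the output has the required label in both cases.

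**PURIFY with input $v$.** Give cell $0$ of both output wires the inputs $(v^+,v^-)$, with thresholds $\gamma D/2$ and $-\gamma D/2$ respectively. If $v$ has label $1$, both drives exceed $\varepsilon$. If it has label $0$, both are below $-\varepsilon$. In every case the two drives differ by $\gamma D>2\varepsilon$, so at least one has magnitude greater than $\varepsilon$. That wire has a label in $\{0,1\}$.

Every $\varepsilon$-rest point of this MDP therefore solves the circuit. The MDP has size linear in that of the circuit.

### D.3 Realizing the penalty

Let $\delta\in(0,1/4)$ be a small rational. Modify each quiet action to terminate with probability $\delta$, and each noisy action to terminate with probability $2\delta$. Add an initial chance state, with reward $0$, that moves uniformly to all cell states. The resulting MDP is episodic.

For an action that terminates with probability $p<1/2$, the penalties in (3) are $2\alpha_Pp(1-p)$ and $\alpha_Pp$. Both are strictly increasing in $p$. So the noisy penalty exceeds the quiet penalty by the same $\beta>0$ at every cell state, and $\beta$ is the spread. Multiply all rewards by $\beta$.

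Suppose $\pi$ puts probability at most $\eta$, at each state of the new MDP, on actions whose score is more than $\kappa\beta$ below the maximum. Move that probability to the best-scoring action, and call the result $\pi'$.

Couple $\pi$ in the new MDP with $\pi'$ in the deterministic one. The two processes separate with probability at most $2\delta+\eta$ per step, so on cell states
$$\big|Q^\pi_{\rm new}/\beta-Q^{\pi'}_{\rm det}\big|=O\big(\Delta H^2(\delta+\eta)\big),$$
with an absolute implied constant. Choose $\delta$ and $\eta$, independently of the circuit, so that this is at most $(\varepsilon-\kappa)/2$. Then $\pi'$ is an $\varepsilon$-rest point of the deterministic MDP. Evaluating it yields a solution of the circuit in polynomial time. ∎
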